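# Limit Theorems for the Maximum Likelihood Estimator of a Support in a Sobolev Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Consider the star-shaped sets $A\subset\mathbb R^k$ for which $R_A^k/k$, with $R_A$ the radius-vector function, lies in a given Sobolev ball of integer order $s>(k-1)/2$. Let $A_0$ be such a set with $0$ in its interior, and let $\hat A_n$ be the set of least volume in the class that covers $n$ uniform points of $A_0$. For every such $A_0$ we find the exact limit of $n^{s/(s+k-1)}E\lambda(\hat A_n\Delta A_0)$. If $A_0$ lies strictly inside the ball, the rescaled boundary error near a random direction converges to a stationary field, which solves a polyharmonic obstacle problem over a Poisson process. If moreover $R_{A_0}\in C^{2s}$, the same holds at every fixed direction, and the volume defect and $\lambda(\hat A_n\Delta A_0)$ are jointly asymptotically normal. The limit laws depend only on $k$ and $s$.*

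**Keywords:** *support estimation, maximum likelihood, Poisson process, obstacle problem*

## 1 Introduction and main results

Suppose that the independent random vectors $Z_1,Z_2,\dots$ are uniform on an unknown compact set $A_0\subset\mathbb R^k$, $k\ge2$, which lies in a known class $\mathcal A$. The maximum likelihood estimator $\hat A_n$ is the member of $\mathcal A$ of least Lebesgue measure $\lambda$ that contains $Z_1,\dots,Z_n$. We measure its error by

$$D_{n,1}=\lambda(A_0)-\lambda(\hat A_n),\qquad D_{n,2}=\lambda(A_0\Delta\hat A_n).$$

The asymptotic distribution of $\hat A_n$ is well understood in two situations. In the first, $\mathcal A$ is closed under intersections, so that $\hat A_n$ is an explicit hull of the sample. For convex hulls the theory leads from Rényi and Sulanke [15] through Groeneboom [6] to the local limits of Calka, Schreiber and Yukich [2]. Reiß and Selk [14] treat planar boundaries with Hölder exponent at most $1$, and Last and Molchanov [10] treat abstract hulls.

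In the second situation $\mathcal A$ is essentially finite-dimensional. Schreiber [16] obtained the rate $1/n$ and a functional limit theorem for classes of star-shaped sets under a condition, called (REG), which makes bounded subsets of the tangent class relatively compact. He observed that this is nearly a parametric assumption, and asked how the richness of $\mathcal A$ should be balanced against the performance of $\hat A_n$.

Classes of sets with smooth boundary belong to neither situation. For smoothness $\gamma$, Mammen and Tsybakov [12] showed that a modification of $\hat A_n$ attains the minimax rate $n^{-\gamma/(\gamma+k-1)}$. Limit distributions are known for estimators made local by a bandwidth, see Hall, Park and Stern [7] and Girard and Menneteau [5]. To our knowledge, neither the exact risk nor a limit distribution has been found for the maximum likelihood estimator itself over a ball of smoothness greater than one. In this paper we find both for Sobolev balls of integer order, in every dimension.

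Put $d=k-1$. Let $S$ be the unit sphere of $\mathbb R^k$ and $\omega$ its area. For a set $A$ star-shaped with respect to $0$, with radius-vector function $R_A$, put $g_A=R_A^k/k$. Then

$$\lambda(A)=\int_S g_A,\qquad \lambda(A\Delta A')=\int_S|g_A-g_{A'}|.$$

Fix $L>0$ and an integer $s>d/2$. On a sphere or on $\mathbb R^d$, with $\nabla$ the covariant derivative, define the *energy* by

$$\mathcal E(u,v)=\int\langle\nabla^su,\nabla^sv\rangle,\qquad \mathcal E(u)=\mathcal E(u,u).$$

Functions in the Sobolev space $H^s$ are continuous. Our class is

$$\mathcal A=\{A\mid g_A\in H^s(S),\ \mathcal E(g_A)\le L^2\}.$$

It is infinite-dimensional and violates (REG). The estimator $\hat A_n$ exists and is unique (see Section 3). The restriction $s>d/2$ is needed: otherwise points have zero capacity, and the sample can be covered by sets of arbitrarily small volume and energy.

**Throughout we assume that $A_0\in\mathcal A$ and that $g_0=g_{A_0}$ is strictly positive.**

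Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d\times[0,\infty)$. We write $u\le\Pi$ if $u(x)\le y$ for all $(x,y)\in\Pi$. A point with $u(x)=y$ is called a *contact point* of $u$.

**Theorem 1** *With probability one there is exactly one $\Psi\in H^s_{loc}(\mathbb R^d)$ such that $\Psi(x)=O(|x|)$ at infinity, $\Psi\le\Pi$, and*

$$\mathcal E(\Psi,v)\ge\int v\quad\text{for all compactly supported }v\in H^s\text{ with }\Psi+v\le\Pi.$$

*The law of $\Psi$ is invariant under Euclidean motions. The constants*

$$m_1=E\Psi(0),\qquad m_2=E|\Psi(0)|,\qquad m_3=E\int_{[0,1]^d}|\nabla^s\Psi|^2$$

*are finite, and $m_3=\frac d{s+d}\,m_1>0$.*

In particular, $(-\Delta)^s\Psi=1$ away from the contact points. The next theorem gives the exact risk. Put

$$b=\left(\frac{L^2-\mathcal E(g_0)}{m_3\,\omega}\right)^{1/2}.$$

**Theorem 2** *For $i=1,2$,*

$$n^{\frac s{s+d}}D_{n,i}\longrightarrow m_i\,\omega\,\lambda(A_0)^{\frac s{s+d}}\,b^{\frac d{s+d}}\qquad\text{in }L^1.$$

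*If $b=0$ and $g_0\in C^{2s}(S)$, then $ED_{n,2}=O(n^{-2s/(2s+d)})$.*

For these classes Theorem 2 quantifies the trade-off raised in [16]. At the Mammen–Tsybakov rate, the risk is determined by the volume of $A_0$ and by the energy $L^2-\mathcal E(g_0)$ that $A_0$ leaves unused.

For $b>0$ define

$$r_n=\left(\frac{bn}{\lambda(A_0)}\right)^{\frac1{s+d}},\qquad a_n=b\,r_n^{-s},\qquad N_n=\omega r_n^d .$$

Write $\hat g_n=g_{\hat A_n}$ and $m_+=E\Psi(0)^+=(m_1+m_2)/2$. Let $V_n$ be the number of sample points on $\partial\hat A_n$. Tangent spaces of $S$ are identified with $\mathbb R^d$ by a measurable choice of orthonormal frames.

**Theorem 3** *Assume that $b>0$.*

*(a) Let $x$ be uniform on $S$ and independent of the sample. Then the field*

$$z\longmapsto a_n^{-1}(g_0-\hat g_n)\big(\exp_x(z/r_n)\big)$$

*converges in distribution to $\Psi$ in $C(\mathbb R^d)$, with the topology of locally uniform convergence. If $g_0\in C^{2s}(S)$, this also holds for every fixed $x\in S$.*

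*(b) $V_n/N_n\to m_+$ in probability.*

**Theorem 4** *There are functions $m_i(r)=m_i+O(r^{-7/4})$, $i=1,2$, and a covariance matrix $\Gamma$ with $\Gamma_{11},\Gamma_{22}>0$, all depending only on $k$ and $s$, with the following property. If $b>0$ and $g_0\in C^{2s}(S)$, then*

$$\frac1{\sqrt{N_n}}\left(\frac{nD_{n,i}}{\lambda(A_0)}-m_i(r_n)N_n\right)_{i=1,2}$$

*converges in distribution to $\mathcal N(0,\Gamma)$. For $k\le4$ one may replace $m_i(r_n)$ by $m_i$.*

Since $a_n=\lambda(A_0)N_n/(\omega n)$, Theorems 2 and 3 allow us to replace the unknown scale by an observable one.

**Corollary 1** *If $b>0$, then $nD_{n,2}/(V_n\lambda(\hat A_n))\to m_2/m_+$ in probability. For $x$ as in Theorem 3(a),*

$$\frac{\omega n}{V_n\lambda(\hat A_n)}\big(g_0(x)-\hat g_n(x)\big)$$

*converges in distribution to $\Psi(0)/m_+$, whose law depends on neither $A_0$ nor $L$.*

The log-likelihood ratio $\Lambda_n=n\log(\lambda(A_0)/\lambda(\hat A_n))$ differs from $nD_{n,1}/\lambda(A_0)$ by $O_P(N_n^2/n)=o_P(\sqrt{N_n})$. This gives a theorem of Wilks type.

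**Corollary 2** *Under the assumptions of Theorem 4, $(\Lambda_n-m_1(r_n)N_n)/\sqrt{\Gamma_{11}N_n}$ is asymptotically standard normal.*

The difficulty is that $\hat A_n$ has no explicit form and that, for $s\ge2$, there is no maximum principle. Our substitute is Lemma 4. Two solutions of the same obstacle problem both touch the obstacle near every point, so they cross each other near every point. An energy estimate turns these crossings into exponential closeness. The step from dense zeros to exponential decay is known in spline interpolation, see [8], where the zeros are prescribed. Here they are forced by optimality. Once locality is available, the normal approximation follows the idea of stabilization [13].

Section 2 studies the obstacle problem and proves Theorem 1. Sections 3 and 4 transfer the results to $\hat A_n$. Section 5 computes the constants in an example.

## 2 Proof of Theorem 1

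Let $M$ be the $d$-dimensional sphere of radius $r$, or $\mathbb R^d$, in which case we put $r=\infty$. We assume $r\ge r_0$, where $r_0\ge4$ is fixed in the proof of Lemma 2. On the sphere we write $N=\omega r^d$ for the total area. In this section the constants $C,c>0$ depend only on $d$ and $s$.

For an open geodesic ball $B=B(x,\rho)$ with $\rho\le r$ put

$$\|u\|_B=\rho^{-d}\int_B|u|+\rho^{s-d/2}\Big(\int_B|\nabla^su|^2\Big)^{1/2}.$$

After rescaling by $1/\rho$, the metric of $B(x,2\rho)$ in normal coordinates is uniformly elliptic and has uniformly bounded derivatives. Since $s-d/2\ge1/2$, the Sobolev embedding gives, for $x',x''\in B$,

$$|u(x')|\le C\|u\|_B,\qquad |u(x')-u(x'')|\le C\Big(\frac{\operatorname{dist}(x',x'')}\rho\Big)^{1/2}\|u\|_B.\tag{1}$$

On a sphere, integration by parts shows that only constants have zero energy. By Rellich's theorem, $\mathcal E^{1/2}$ is therefore equivalent to the $H^s$ norm modulo constants. By scaling,

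$$|u(x')-u(x'')|\le Cr^{s-d/2}\,\mathcal E(u)^{1/2}\big(\operatorname{dist}(x',x'')/r\big)^{1/2}.\tag{2}$$

We also need the usual Caccioppoli computation.

**Lemma 1** *For $\rho\le r$ there is a smooth $\eta:M\to[0,1]$, equal to $1$ on $B(x,\rho)$ and compactly supported in $B(x,2\rho)$, such that for all $u\in H^s_{loc}$*

$$\mathcal E(u,\eta u)\ge\frac12\int_{B(x,\rho)}|\nabla^su|^2-C\rho^{d-2s}\sup_{B(x,2\rho)}u^2.$$

**Proof** Take $\eta=\zeta^{2s}$, where $\zeta$ is a cutoff with $|\nabla^j\zeta|\le C\rho^{-j}$. Put $p_j=\rho^j\|\zeta^j\nabla^ju\|_{L^2(B(x,2\rho))}$. One integration by parts gives $p_j^2\le Cp_{j-1}(p_j+p_{j+1})$ for $1\le j<s$. By induction, $p_j\le\epsilon p_s+C_\epsilon p_0$ for $j<s$ and every $\epsilon>0$. The Leibniz rule now yields

$$\rho^{2s}\mathcal E(u,\eta u)\ge p_s^2-Cp_s\sum_{j<s}p_j\ge\tfrac12p_s^2-Cp_0^2.\qquad\square$$

For the moment let $\Pi$ be any nonempty locally finite subset of $M\times[0,\infty)$. A *load* is a measurable function $\phi:M\to[1/2,2]$. We call $u\in H^s_{loc}$ a *solution in an open set $O$* if $u\le\Pi$ and

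$$\mathcal E(u,v)\ge\int\phi v\tag{3}$$

whenever $v\in H^s$ has compact support in $O$ and $u+v\le\Pi$.

Let $O$ be a ball of radius at most $r$, or the whole sphere. Denote by $u_O^\phi$ the maximizer of

$$J_\phi(u)=\int\phi u-\tfrac12\mathcal E(u)$$

over all $u\in H_0^s(O)$ with $u\le\Pi$, extended by zero. It exists by weak compactness; on the sphere, (2) and one point of $\Pi$ give coercivity. Two maximizers differ by a constant, which vanishes because $\phi>0$. Inequality (3) holds for $u=u_O^\phi$ and every $v\in H^s_0(O)$ with $u+v\le\Pi$.

Suppose that $O$ is a ball of radius $\rho\ge1$. On $H_0^s(O)$, Friedrichs' inequality and (1) give $\|u\|_\infty\le C\rho^{s-d/2}\mathcal E(u)^{1/2}$. For $u=u_O^\phi$ and $w=u_O^\phi-u_O^{\phi'}$, (3) gives $\mathcal E(u)\le\int\phi u$ and $\mathcal E(w)\le\int(\phi-\phi')w$. Hence

$$\|u\|_\infty+\mathcal E(u)^{1/2}\le C\rho^{2s},\qquad \|w\|_\infty+\mathcal E(w)^{1/2}\le C\rho^{2s}\|\phi-\phi'\|_\infty.\tag{4}$$

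These bounds hold for every obstacle. So $u_O^\phi$ depends only on the points of $\Pi$ in $O\times[0,C\rho^{2s}]$, which we call its *window*.

A much better bound holds when the obstacle is low. Let $Y(x)$ be the least height of a point of $\Pi$ above $B(x,1)$.

**Lemma 2** *If $\ell\ge1$ and $Y\le\ell$ on $O$, then $\|u_O^\phi\|_\infty\le C\ell$.*

**Proof** Write $u=u_O^\phi$, $K=\|u\|_\infty$ and $K_+=\|u^+\|_\infty$. We may assume $K\ge1$. Put

$$\rho=\min(K^{1/(2s)},r),\qquad Q(x)=\rho^{-d}\int_{B(x,\rho)}\big(|u|+|\nabla^su|^2\big).$$

We claim that for all $x$ and all $T\ge2$,

$$Q(x)\le C\big(T^dK_++T^{d-2s}K\big).$$

If $0\le\eta\le1$, then $(1-\eta)u\le\Pi$. So (3) gives, for smooth $\eta$,

$$\mathcal E(u,\eta u)\le\int\phi\eta u\le\tfrac52K_+\int\eta-\tfrac12\int\eta|u|.$$

If $T\rho\le r$, then $\rho^{2s}=K$, and the claim follows from Lemma 1 for $B(x,T\rho)$. If $T\rho>r$, it follows by taking $\eta\equiv1$.

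As $\rho^{2s}\le K$, we have $\|u\|_{B(x,\rho)}\le Q(x)+\sqrt{KQ(x)}$. By (1), $\sup_xQ(x)\ge cK$. Since $d<2s$, the claim with a large constant $T$ gives $K\le CK_+$.

The claim with $T=2$ gives $\|u\|_{B(x,\rho)}\le CK$. Every $x\in O$ is within distance $1$ of a point where $u\le\ell$, so (1) yields $K_+\le\ell+CK\rho^{-1/2}$. Altogether, $K\le C_0\ell+C_0K\rho^{-1/2}$ with some $C_0\ge1$. Put $r_0=4C_0^2$. If $\rho\ge r_0$, then $K\le2C_0\ell$. Otherwise $\rho<r$, and $K=\rho^{2s}<r_0^{2s}$. $\square$

**Lemma 3** *If $u$ is a solution in $B(x,\delta)$, $\delta\le r$, and has no contact point above this ball, then $\sup_{B(x,\delta)}|u|\ge c\delta^{2s}$.*

**Proof** Let $\chi\ge0$ be a smooth bump of height one at scale $\delta$, compactly supported in the ball. Then $u+\epsilon\chi\le\Pi$ for small $\epsilon>0$. By (3),

$$c\delta^d\le\mathcal E(u,\chi)=\int u\,(\nabla^s)^*\nabla^s\chi\le C\delta^{d-2s}\sup_{B(x,\delta)}|u|.\qquad\square$$

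**Lemma 4** *Let $u,u'$ be solutions in $B(x_0,\rho)$, $\rho\le r$, with the same load and obstacle. If $|u|,|u'|\le K$ on this ball, then*

$$\|u-u'\|_{B(x_0,\rho/4)}\le CK\exp\big(-c\rho K^{-1/(2s)}\big).$$

**Proof** Put $w=u-u'$. Suppose that $B(x,2\sigma)\subset B(x_0,\rho)$, and take $\eta$ from Lemma 1 for $B(x,\sigma)$. The functions $u-\eta w$ and $u'+\eta w$ are pointwise convex combinations of $u$ and $u'$, so both are $\le\Pi$. Adding the two inequalities (3) gives $\mathcal E(w,\eta w)\le0$. By Lemma 1,

$$\|w\|_{B(x,\sigma)}\le C\sup_{B(x,2\sigma)}|w|.\tag{5}$$

Let $\delta=C_1K^{1/(2s)}$ with $C_1$ large. By Lemma 3, above every ball $B(x,\delta)\subset B(x_0,\rho)$ there is a contact point of $u$ and a contact point of $u'$. At the first $w\ge0$, and at the second $w\le0$. Hence $w$ has a zero in $B(x,\delta)$.

Now use (1) and (5) with $\sigma=T\delta$. For a large constant $T$,

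$$|w(x)|\le CT^{-1/2}\sup_{B(x,2T\delta)}|w|\le\tfrac12\sup_{B(x,2T\delta)}|w|,$$

provided that $B(x,2T\delta)\subset B(x_0,\rho)$. Iterating $\lfloor\rho/(4T\delta)\rfloor$ times gives $|w|\le CKe^{-c\rho/\delta}$ on $B(x_0,\rho/2)$. One more application of (5) completes the proof. $\square$

From now on $\Pi$ is a Poisson process on $M\times[0,\infty)$. Its intensity is $1$ unless we write $E_\theta$ for intensity $\theta$. The bounds (6)–(8) below are uniform in $\theta\in[1/2,2]$.

Let $\rho$ range over the numbers $4,8,16,\dots$ not exceeding $r$, and write $u^\phi_{x,\rho}=u^\phi_{B(x,\rho)}$. Put $O=B(x,2\rho)$ if $2\rho\le r$, and $O=M$ otherwise. Covering $O$ by balls of radius $1/2$ shows that $P(\sup_OY>\ell)\le C\rho^de^{-c\ell}$. Take $\ell=\rho$. By Lemmas 2 and 4, outside an event of probability at most $Ce^{-c\rho}$ we have, for all loads at once,

$$\|u^\phi_{x,\rho}\|_\infty\le C\rho,\qquad\|u_O^\phi-u^\phi_{x,\rho}\|_{B(x,\rho/4)}\le Ce^{-c\sqrt\rho}.\tag{6}$$

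Let $f_x(u)\in\mathbb R^3$ be the average of $(u,|u|,|\nabla^su|^2)$ over $B(x,1)$. Define

$$\kappa^\phi_{x,4}=f_x(u^\phi_{x,4}),\qquad\kappa^\phi_{x,2\rho}=f_x(u^\phi_{x,2\rho})-f_x(u^\phi_{x,\rho}),\qquad\xi_x^\phi=\sum_{\rho\le r}\kappa^\phi_{x,\rho}.$$

By (4), $\kappa^\phi_{x,\rho}$ is bounded by $C\rho^{4s}$ and is $C\rho^{4s}$-Lipschitz in $\phi$. By (4) and (6), it is bounded by $Ce^{-c\sqrt\rho}$ for all $\phi$, outside an event of probability at most $Ce^{-c\rho}$.

Put $\alpha=1-1/(4s)$, so that $\alpha>1/2$ and $\alpha s>d/2$. Interpolating between these bounds, we obtain random variables $\bar\kappa_{x,\rho}$ such that

$$|\kappa^\phi_{x,\rho}|\le\bar\kappa_{x,\rho},\qquad|\kappa^\phi_{x,\rho}-\kappa^{\phi'}_{x,\rho}|\le\bar\kappa_{x,\rho}\|\phi-\phi'\|_\infty^\alpha,\qquad E\bar\kappa_{x,\rho}^2\le Ce^{-c\sqrt\rho}.\tag{7}$$

On the sphere, the case $O=M$ of (6) provides an event $\Omega_r$ with $P(\Omega_r)\to1$ on which

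$$|f_x(u_M^\phi)-\xi^\phi_x|\le Ce^{-c\sqrt r}\quad\text{for all }x\text{ and }\phi.\tag{8}$$

We can now construct $\Psi$. Let $M=\mathbb R^d$ and let the load be a constant $t$. By (6) and the Borel–Cantelli lemma, $u^t_{0,\rho}$ converges almost surely in $H^s_{loc}$ to a function $\Psi_t\le\Pi$ with $\Psi_t(x)=O(|x|)$.

To verify (3), let $v$ have compact support and satisfy $\Psi_t+v\le\Pi$. Take a cutoff $\eta$ equal to $1$ on the support of $v$. The functions $\eta(\Psi_t+v-u^t_{0,\rho})$ may be used in (3) for $u^t_{0,\rho}$ when $\rho$ is large, and they converge to $v$ in $H^s$. So $\Psi_t$ is a solution in $\mathbb R^d$.

Lemma 4 with $K=O(\rho)$ and $\rho\to\infty$ proves uniqueness, and uniqueness implies invariance under motions. We put $\Psi=\Psi_1$. Since $f_x(\Psi_t)=\xi_x^t$, the $m_i$ are finite by (7). If $m_3$ were zero, then (3) would fail for a small positive bump supported away from the contact points. Thus $m_3>0$.

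Put $\beta=d/(2s+d)$. The map $(x,y)\mapsto(t^{-1/(2s+d)}x,t^\beta y)$ preserves the law of $\Pi$. By uniqueness, $\Psi_t$ has the law of $t^\beta\Psi(t^{1/(2s+d)}\,\cdot\,)$. Therefore

$$\mu(t):=Ef_0(\Psi_t)=\big(m_1t^\beta,\ m_2t^\beta,\ m_3t^{1+\beta}\big).\tag{9}$$

It remains to relate $m_3$ to $m_1$. We use two lemmas on large spheres, which will also be needed later. On the sphere of radius $r$ put, for $t\in[1/2,2]$,

$$\mu_r(t)=E\xi_x^t,\qquad\Xi_r(t)=N^{-1/2}\int_M\big(\xi_x^t-\mu_r(t)\big)\,dx.$$

**Lemma 5** *As $r\to\infty$, we have $\mu_r\to\mu$ in $C^1[1/2,2]$ and $\|\mu_r-\mu\|_\infty=O(r^{-7/4})$. In normal coordinates at any point, $u_M^1$ converges in distribution to $\Psi$ in $C(\mathbb R^d)$.*

**Proof** In normal coordinates on $B(x,\rho)$, the metric and its derivatives up to order $s$ differ from the Euclidean ones by $O(\rho^2r^{-2})$. Hence the spherical and Euclidean Poisson processes can be coupled so that they agree on the window outside an event of probability $C\rho^Cr^{-2}$.

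When they agree, the two maximizers $u$ (Euclidean) and $u'$ (spherical) have the same constraint set. Let $\mathcal E,l$ and $\mathcal E',l'$ be their energies and load functionals. Adding the inequalities (3) gives, for $w=u-u'$,

$$\mathcal E(w)\le(l-l')(w)+(\mathcal E'-\mathcal E)(u',w).$$

By (4), it follows that $\|w\|_{H^s}\le C\rho^Cr^{-2}$. Choose $\rho$ of order $(\log r)^3$. Then (7) gives the bound on $\mu_r-\mu$, and (6), summed over the larger radii, gives the convergence to $\Psi$.

It now suffices to bound $\mu_r$ in $C^2$, uniformly in $r$. Dividing all heights by $t$ turns $\Pi$ into a process of intensity $t$, and turns $u_O^t/t$ into the maximizer for the load $1$. Thus

$$\mu_r(t)=\operatorname{diag}(t,t,t^2)\,E_t\xi_x^1.\tag{10}$$

Suppose that a bounded variable $X$ depends only on a window of volume $v$, which contains $\nu$ points of $\Pi$. Then $E_\theta X=E[X\theta^\nu e^{-(\theta-1)v}]$, and so

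$$\partial_\theta E_\theta X=\theta^{-1}\operatorname{Cov}_\theta(X,\nu),\qquad|\partial_\theta^jE_\theta X|\le C(1+v)(E_\theta X^2)^{1/2}\quad(j\le2).\tag{11}$$

Apply this to the coordinates of $\kappa^1_{x,\rho}$, with $v\le C\rho^{d+2s}$, and sum over $\rho$ using (7). $\square$

**Lemma 6** *The processes $\Xi_r$ are tight in $C([1/2,2];\mathbb R^3)$, and $\Xi_r(1)$ converges in distribution to a centred Gaussian vector $\Xi$. If $h\in\mathbb R^3$ and $\langle h,\mu(1)\rangle\ne0$, then $\operatorname{Var}\langle h,\Xi\rangle>0$.*

**Proof** The variables $\kappa_{x,\rho}$ and $\kappa_{x',\rho}$ are independent when $\operatorname{dist}(x,x')\ge2\rho$. By (7), the contribution of the radius $\rho$ to $\Xi_r(t)$ therefore has $L^2$ norm at most $C\rho^{d/2}e^{-c\sqrt\rho}$. In the same way,

$$E|\Xi_r(t)-\Xi_r(t')|^2\le C|t-t'|^{2\alpha}.$$

As $2\alpha>1$, Kolmogorov's criterion gives tightness.

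To prove convergence of the law and of the covariance of $\Xi_r(1)$, it is then enough to replace $\xi_x^1$ by $X_x=f_x(u^1_{x,\rho})$ with $\rho$ fixed. Divide $M$ into $O(N)$ cells of bounded diameter. The integrals of $X_x$ over the cells are bounded and have a dependency graph of bounded degree. Every cumulant of $\int X_x\,dx$ is therefore $O(N)$, see [9]. After normalization, the cumulants of order at least three tend to zero.

The normalized covariance equals $\int_{B(x,2\rho)}\operatorname{Cov}(X_x,X_{x'})\,dx'$. It converges to its Euclidean analogue for the following reasons. The transition maps between the normal charts at $x$ and $x'$ approach Euclidean motions. In each chart the proof of Lemma 5 applies. Finally, the maximizer is almost surely continuous under small horizontal displacements of the finitely many points in its window. Indeed, their heights are positive, so by (1) and (4) each of the two maximizers, multiplied by a factor close to $1$, lies below the other obstacle; strong concavity of $J_1$ then gives continuity.

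For the last assertion, let $\nu_T$ count the points of $\Pi$ in $M\times[0,T]$. By rotation invariance,

$$\operatorname{Cov}\big(\langle h,\Xi_r(1)\rangle,N^{-1/2}\nu_T\big)=\sum_\rho\operatorname{Cov}\big(\langle h,\kappa^1_{x,\rho}\rangle,\nu_T\big).$$

By (11), a term whose window lies below height $T$ equals $\partial_\theta E_\theta\langle h,\kappa^1_{x,\rho}\rangle$ at $\theta=1$. For the other terms, both quantities are at most $C|h|\rho^Ce^{-c\sqrt\rho}$. So as $T\to\infty$ the sum tends to $\partial_\theta E_\theta\langle h,\xi_x^1\rangle|_{\theta=1}$, uniformly in $r$.

By Lemma 5, (9) and (10), this derivative tends to $(\beta-1)\langle h,\mu(1)\rangle\neq0$ as $r\to\infty$. Fix a large $T$. Since $\operatorname{Var}(N^{-1/2}\nu_T)=T$, the Cauchy–Schwarz inequality bounds $\operatorname{Var}\langle h,\Xi_r(1)\rangle$ away from zero for large $r$. $\square$

On the sphere write

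$$F(u)=\Big(\int u,\ \int|u|,\ \mathcal E(u)\Big)=\int_Mf_x(u)\,dx.$$

By (8) and Lemmas 5 and 6,

$$N^{-1}F(u_M^t)\to\mu(t)\quad\text{in probability}.\tag{12}$$

The inequality $J_t(u_M^t)\ge J_t(u_M^1)$ therefore gives

$$t^{1+\beta}(m_1-m_3/2)\ge tm_1-m_3/2,$$

with equality at $t=1$. Equating the derivatives there yields $m_3=\frac d{s+d}m_1$. This proves Theorem 1. $\square$

## 3 Proof of Theorem 2

A minimizer $\hat g_n$ exists by weak compactness in $H^s(S)$. Its energy is $L^2$, since otherwise a small bump could be subtracted at a place where $\hat g_n>0$, away from the sample directions. The same applies to the midpoint of two minimizers. Their difference thus has zero energy and zero integral, so $\hat A_n$ is unique.

From now on, constants may depend also on $A_0$ and $L$. Assume first that $b>0$. On the sphere $M$ of radius $r=r_n$ put

$$G(x)=g_0(x/r)/a_n,\qquad U(x)=(g_0-\hat g_n)(x/r)/a_n.$$

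Map each $Z_i$ to the point

$$\Big(r\frac{Z_i}{|Z_i|},\ \frac{g_0(Z_i/|Z_i|)-|Z_i|^k/k}{a_n}\Big).$$

The image $\Pi_n$ of the sample consists of $n$ uniform points in the region $\{0\le y\le G(x)\}$, which has volume $n$. The rescaling multiplies energies by $b^{-2}r^d$. Hence $U$ maximizes $\int u$ subject to $u\le\Pi_n$, $u\le G$ and

$$\mathcal E(u)-2\mathcal E(G,u)\le m_3N.\tag{13}$$

Moreover, $F_i(U)=nD_{n,i}/\lambda(A_0)$ for $i=1,2$. We have to show that $F_i(U)/N\to m_i$ in $L^1$. Note that $\mathcal E(G)\le CN$, so (13) implies $\mathcal E(u)\le CN$.

Let $U[\Pi]$ maximize $\int u$ subject only to $u\le\Pi$ and (13). It exists and is unique by the argument used for $\hat g_n$.

**Lemma 7** *The sample and $\Pi$ can be coupled so that, with probability tending to one, $U=U[\Pi]$ and the two problems have the same contact points.*

**Proof** Consider the strip $M\times[0,C_2r^{s-1/2}]$, with $C_2$ large. For large $n$ it lies below $G$, because $G\ge cr^s$. A point of $\Pi_n$ falls into it with probability $p=O(r^{-1/2})$. The total variation distance between the binomial law with parameters $n,p$ and the Poisson law with mean $np$ is at most $p$, see [1]. So $\Pi_n$ and $\Pi$ can be made to agree on the strip with probability at least $1-p$.

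Also, $\sup Y\le\sqrt r$ with probability tending to one. On these events, let $u$ satisfy (13) and lie below the points in the strip. By (2), $u<C_2r^{s-1/2}$. So all the remaining constraints of both problems hold strictly. $\square$

**Lemma 8** *If $w\in H^s(M)$ and $1\le\delta\le cr$, then*

$$\int|w|\le-2\int w+4\int\Big(\inf_{B(x,\delta)}w\Big)^+dx+C\delta^s\sqrt{N\mathcal E(w)}.$$

**Proof** By Fubini's theorem and the Cauchy–Schwarz inequality, for $\sigma\le r$,

$$\int\|w\|_{B(x,\sigma)}\,dx\le C\int|w|+C\sigma^s\sqrt{N\mathcal E(w)}.\tag{14}$$

By (1),

$$w^+(x)\le\Big(\inf_{B(x,\delta)}w\Big)^++CT^{-1/2}\|w\|_{B(x,T\delta)}.$$

Integrate over $x$, and choose the constant $T$ so that the coefficient of $\int|w|$ is at most $1/4$. Then use $|w|=2w^+-w$. $\square$

Let $Y_\delta(x)$ be the least height of a point of $\Pi_n$ above $B(x,\delta)$, truncated at $\max G$. As $\max G/\min G$ is constant, $P(Y_\delta(x)>y)\le e^{-c\delta^dy}$. The zero function satisfies all the constraints, so $\int U\ge0$. Lemma 8 gives

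$$\int|U|\le4\int Y_\delta+C\delta^s\sqrt{N\mathcal E(U)}.\tag{15}$$

Taking $\delta=1$, we see that $F_2(U)/N$ is bounded in $L^2$. It is therefore enough to prove convergence in probability, and by Lemma 7 we may take $U=U[\Pi]$.

If $g_0\in C^{2s}$, integration by parts gives

$$\mathcal E(G,u)=\int\psi u,\qquad\|\psi\|_\infty\le Ca_n^{-1}r^{-2s}\le Cr^{-s}.\tag{16}$$

A general $g_0$ is the sum of a smooth function and a function of energy at most $\epsilon^2$. Hence, for every $\epsilon>0$,

$$|\mathcal E(G,u)|\le C_\epsilon r^{-s}\int|u|+C\epsilon\sqrt{N\mathcal E(u)}.$$

Put $W=u_M^1$. It follows that $\mathcal E(G,U)$ and $\mathcal E(G,W)$ are both $o_P(N)$. By (12) and (13), $\mathcal E(U)\le\mathcal E(W)+o_P(N)$. For each $\epsilon\in(0,1)$, the function $(1-\epsilon)W$ lies below $\Pi$ and satisfies (13) with probability tending to one. So $\int U\ge\int W-o_P(N)$. Now (3) with $v=U-W$ gives

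$$\tfrac12\mathcal E(U-W)\le J_1(W)-J_1(U)\le o_P(N).$$

We apply Lemma 8 to $w=U-W$. Since $U\le\Pi$,

$$\Big(\inf_{B(x,\delta)}w\Big)^+\le X(x):=Y(x)+\sup_{B(x,1)}|W|.$$

The left side vanishes if $W$ has a contact point above $B(x,\delta)$. By Lemma 3, this happens unless $\sup_{B(x,\delta)}|W|\ge c\delta^{2s}$.

By (1), (7) and (8), $E[X(x)^2;\Omega_r]\le C$. Covering $B(x,\delta)$ by unit balls, we find that the exceptional event has probability at most $C\delta^{d-4s}$ within $\Omega_r$. Thus

$$E\Big[\big(\inf_{B(x,\delta)}w\big)^+;\Omega_r\Big]\le C\delta^{d/2-2s}.$$

Let $n\to\infty$ and then $\delta\to\infty$ in Lemma 8. We conclude that

$$\int|U-W|+\mathcal E(U-W)=o_P(N).\tag{17}$$

Together with (12), this proves the theorem for $b>0$.

If $b=0$, define $r_n$ and $a_n$ with $1$ in place of $b$. The right side of (13) becomes zero, while (15) and the bounds on $\mathcal E(G,u)$ remain valid. Hence $\mathcal E(U)\le2\mathcal E(G,U)=o_P(N)$. Inequality (15) with large $\delta$ gives $F_2(U)/N\to0$ in probability, and so in $L^1$.

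If in addition $g_0\in C^{2s}$, then $\mathcal E(U)\le Cr^{-s}\int|U|$ by (16). Now (15) gives

$$E\int|U|\le CN\big(\delta^{-d}+\delta^{2s}r^{-s}\big).$$

The choice $\delta=r^{s/(2s+d)}$ yields $ED_{n,2}=O(n^{-2s/(2s+d)})$. $\square$

## 4 Proofs of Theorems 3 and 4

By Lemma 7 we may take $U=U[\Pi]$ throughout this section.

**Proof of Theorem 4** Take $\psi$ from (16). For large $n$ and $t\in[3/4,3/2]$, the function $t+\psi$ is a load. Put

$$W_t=u_M^{t+\psi},\qquad q(t)=\mathcal E(W_t)-2\mathcal E(G,W_t).$$

Among all $u\le\Pi$, the function $W_t$ maximizes

$$t\int u-\tfrac12\big(\mathcal E(u)-2\mathcal E(G,u)\big).$$

Consequently, if $q(t)=m_3N$, then $U=W_t$. The function $q$ is continuous, because $\mathcal E(W_t-W_{t'})\le(t-t')\int(W_t-W_{t'})$ and the $W_t$ are uniformly bounded by Lemma 2.

By (7) and (16),

$$E\sup_t|\xi_x^{t+\psi}-\xi_x^t|\le Cr^{-\alpha s}=o(N^{-1/2}).$$

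With (8) this gives, uniformly in $t$,

$$F(W_t)=N\mu_r(t)+\sqrt N\,\Xi_r(t)+o_P(\sqrt N).\tag{18}$$

Also, $|\mathcal E(G,W_t)|\le Cr^{-s}F_2(W_t)=o_P(\sqrt N)$ uniformly in $t$. So $q(t)$ has the same expansion as $F_3(W_t)$.

By Lemma 5, for large $r$ the derivative of $\mu_{r,3}$ is bounded below by a positive constant. The equation $\mu_{r,3}(t)=m_3$ has a unique root $t_r$, and $t_r=1+O(r^{-7/4})$. Define

$$m_i(r)=\mu_{r,i}(t_r)=m_i+O(r^{-7/4}),\qquad i=1,2.$$

These functions depend only on $k$ and $s$.

With probability tending to one, $q(3/4)<m_3N<q(3/2)$. Then $U=W_{\hat t}$ for some $\hat t$ with $q(\hat t)=m_3N$. By (18) and Lemma 6, $\hat t-t_r=O_P(N^{-1/2})$. The $C^1$ convergence of $\mu_r$ and the tightness of $\Xi_r$ now give

$$\sqrt N(\hat t-t_r)=-\frac{\Xi_{r,3}(1)}{(1+\beta)m_3}+o_P(1).$$

Insert this into (18). By Theorem 1, $\beta/((1+\beta)m_3)=1/(2m_1)$, and so

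$$\frac{F_i(U)-m_i(r)N}{\sqrt N}=\Xi_{r,i}(1)-\frac{m_i}{2m_1}\,\Xi_{r,3}(1)+o_P(1),\qquad i=1,2.$$

Lemma 6 yields joint asymptotic normality. It also shows that both variances are positive, because

$$m_i-\frac{m_i}{2m_1}m_3=m_i\Big(1-\frac d{2(s+d)}\Big)\ne0.$$

Finally, for $d\le3$ we have $r^{-7/4}\sqrt N\to0$, so $m_i(r)$ may be replaced by $m_i$. $\square$

**Proof of Theorem 3** (a) By Lemma 5 it suffices to show that, for each fixed $\sigma$, the supremum of $|U-W|$ over $B(rx,\sigma)$ tends to zero in probability. For uniform $x$ this follows from (1), (14) and (17).

Now let $x$ be fixed and $g_0\in C^{2s}$. With probability tending to one, $U=u_M^\phi$ with $\phi=\hat t+\psi$, and $\|\phi-1\|_\infty\to0$ in probability. Recall that (6) holds for all loads at once. Sum it over the radii from $\rho\ge4\sigma$ upwards and use (4). Outside a further event of probability at most $Ce^{-c\rho}$, we obtain

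$$\sup_{B(rx,\sigma)}|U-W|\le Ce^{-c\sqrt\rho}+C\rho^{2s}\|\phi-1\|_\infty.$$

Let $n\to\infty$ and then $\rho\to\infty$.

(b) We use an identity of the type introduced by Efron [4]. Such identities are known for hulls [10], [14] and for random convex programs [3]. We include the short proof.

For $z=(x,y)$ let $I_z(\Pi)$ be the indicator of the event $y<U[\Pi](x)$. Uniqueness and convexity give two facts:

- If $I_z(\Pi)=0$, then $U[\Pi+z]=U[\Pi]$.
- If $I_z(\Pi)=1$, then $z$ is a contact point of $U[\Pi+z]$.

By the Mecke formula [11], almost surely no $z\in\Pi$ lies on the graph of $U[\Pi-z]$. So the number of contact points is $V=\sum_{z\in\Pi}I_z(\Pi-z)$, while $\int U^+=\int I_z(\Pi)\,dz$. Expanding the square with the Mecke formula gives

$$E\Big(V-\int U^+\Big)^2=E\int U^++E\iint\big(I_z(\Pi+z')-I_z(\Pi)\big)\big(I_{z'}(\Pi+z)-I_{z'}(\Pi)\big)\,dz\,dz'.$$

All terms are finite. Indeed, by (2), none of the maximizers involved exceeds the least height of $\Pi$ by more than $Cr^s$.

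If the last integrand is nonzero, then $I_z(\Pi)=I_{z'}(\Pi)=1$ and $I_z(\Pi+z')=I_{z'}(\Pi+z)=0$. Hence

$$U[\Pi+z]=U[\Pi+z+z']=U[\Pi+z'],$$

and $z'$ lies on the graph of $U[\Pi+z]$, which is a null set. So the double integral vanishes.

Lemma 8 gives $E\int U^+\le CN$. Therefore, by (12) and (17),

$$V=\int U^++O_P(\sqrt N)=m_+N+o_P(N).\qquad\square$$

## 5 The planar case with $s=1$

Let $k=2$ and $s=1$. By (3), $\Psi''+1$ is a nonnegative measure carried by the abscissae of the contact points. These are unbounded in both directions, since $\Psi(x)=O(|x|)$. Hence $\Psi(x)+x^2/2$ is the lower convex envelope of the points $(x,y+x^2/2)$, where $(x,y)\in\Pi$.

Thus $\Psi$ is the parabolic hull that also describes the convex hull of a sample from a disc [2], [6]. It is concave between contact points, so $\Psi\ge0$ and $m_1=m_2$.

Two points of $\Pi$ are consecutive contact points exactly when no point lies under the parabola $y=(w^2-(x-x_0)^2)/2$ through them. This has probability $e^{-2w^3/3}$. If the two abscissae are $x_0+u_1<x_0+u_2$, the Jacobian in the variables $(x_0,w,u_1,u_2)$ is $w(u_2-u_1)$. The arc between the points has energy $(u_2^3-u_1^3)/3$. By the Mecke formula,

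$$m_3=\int_0^\infty we^{-2w^3/3}\iint_{-w<u_1<u_2<w}(u_2-u_1)\frac{u_2^3-u_1^3}3\,du_1\,du_2\,dw=\frac4{15}\int_0^\infty w^7e^{-2w^3/3}\,dw.$$

Consequently $m_1=2m_3=(2/3)^{1/3}\,\Gamma(5/3)$, where $\Gamma$ is now the gamma function. This is the constant of Rényi and Sulanke [15]. Theorem 2 takes the following form.

**Corollary 3** *For $k=2$ and $s=1$,*

$$\lim_{n\to\infty}\sqrt n\,E\lambda(A_0\Delta\hat A_n)=2(\pi m_1)^{3/4}\lambda(A_0)^{1/2}\Big(L^2-\int_S(g_0')^2\Big)^{1/4}.$$

## 6 Concluding remarks

Under condition (REG) the limit in [16] is a single extremal problem on the whole sphere. In a Sobolev class the estimator selects its own resolution $1/r_n$, and the boundary splits into about $N_n$ weakly dependent parts. The extremal problem then describes the local limit, and the global errors become Gaussian.

Our proofs use the quadratic and local form of the energy. They do not cover fractional $s$ or the Hölder balls of [12]. The central limit theorem and the limit at a fixed direction are proved only for $b>0$ and $g_0\in C^{2s}$, and we do not claim that this smoothness is necessary. Apart from the case of Section 5, the constants $m_1$ and $m_2$ are defined through $\Psi$, and we have no closed form for them.
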